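\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}{\mathbf{m}}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title[Best-bounded inverses for totally nonnegative subspaces]{Best-bounded inverses of submatrices: the sharp bound and the equality criterion for totally nonnegative subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goreinov, Tyrtyshnikov and Zamarashkin conjectured that a real $n\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose inverse has spectral norm at most $\sqrt n$. We prove this for all $n>k\geq1$ for matrices whose maximal minors can be made nonnegative by permuting the rows and changing their signs, and we find all equality cases in this class. Every two-column matrix belongs to the class, so the result contains the Sengupta--Pautov theorem and Nesterenko's equality criterion.
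\end{abstract}

\maketitle

\section{Introduction}

According to a hypothesis of Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ}, every real $n\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose inverse has spectral norm at most $\sqrt n$. For $k=2$, Sengupta and Pautov \cite{SP} proved the bound, Nesterenko \cite{N26} found the equality criterion, and Sun \cite{Sun} gave a weighted and constructive version. Acevedo et al.\ \cite{ABDLR} settled all cases with $n\leq7$. For arbitrary $k$, Nesterenko \cite{N25} proved the bound and determined the equality case for weighted star spaces of series-parallel graphs. Here we obtain both the bound and the equality criterion for all totally nonnegative subspaces, in every dimension.

Throughout, a real matrix of full column rank, as well as its column space, is called \emph{positively orientable} if all its maximal minors become nonnegative after a permutation of the rows and a change of some of their signs. Every two-column matrix of rank two has this property: reflect the rows into a half-plane and order them by angle. The class is closed under orthogonal complements, and for all $n$ and $k$ it contains a nonempty open subset of the Grassmannian. For $k=3$ it includes the matrices whose rows are multiples of points in convex position in an affine plane.

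The equality cases are described by trees. Fix weights $t_1,\dots,t_n>0$ with sum $1$. Let $\mathcal T$ be a tree with leaves $1,\dots,n$ whose other vertices have degree three and are colored black or white. For an edge $e$, let $t_e$ be the total weight of the leaves on one side of $e$, and put $s_e=\sqrt{t_e(1-t_e)}$. Consider all assignments of real numbers $x_e$ to the edges such that
\begin{align*}
x_e=x_{e'}=x_{e''}&\quad\text{at each black vertex,}\\
s_ex_e+s_{e'}x_{e'}+s_{e''}x_{e''}=0&\quad\text{at each white vertex,}
\end{align*}
where $e,e',e''$ are the edges at that vertex. The values on the edges at the leaves form the \emph{tree subspace} $L(\mathcal T,t)\subset\R^n$. Its dimension is one more than the number of white vertices. For equal weights these are, in another notation, the extremal subspaces constructed in \cite{N25}.

\begin{proposition}\label{main}
Let $n>k\geq1$, and let $A$ be a positively orientable $n\times k$ matrix with orthonormal columns. Then
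\[
\min_{|S|=k}\|A_S^{-1}\|_2\leq\sqrt n,
\]
where $A_S$ runs over the invertible $k\times k$ submatrices. Equality holds if and only if, after a change of row signs, the column space of $A$ is a tree subspace with weights $t_i=1/n$. Equality occurs for all $n$ and $k$.
\end{proposition}

For $k=2$ the tree has one white vertex, whose branches carry $p,q,r$ leaves. Up to signs, the rows in these branches are three vectors $a,b,c$. The matrix with rows $\sqrt p\,a,\sqrt q\,b,\sqrt r\,c$ has orthonormal columns orthogonal to $(\sqrt{n-p},\sqrt{n-q},\sqrt{n-r})$. Hence $|a|^2=\frac1{2n}+\frac1{2p}$, and similarly for $b$ and $c$. These are the three clusters of \cite{N26}.

Proposition \ref{main} is the case $t_i=1/n$ of the following statement. For $k=2$ its first assertion is due to Sun \cite{Sun}.

\begin{proposition}\label{weighted}
Let $L\subset\R^n$ be a positively orientable subspace of dimension $k$, $0<k<n$, and let $t_1,\dots,t_n>0$ have sum $1$. Then there is a set $S$ of $k$ indices such that
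\begin{equation}\label{ineq}
\sum_{i=1}^n t_ix_i^2\leq\sum_{i\in S}x_i^2\quad\text{for all }x\in L.
\end{equation}
One can choose $S$ so that the inequality is strict for all nonzero $x\in L$ if and only if $L$ is not a tree subspace $L(\mathcal T,t)$ up to coordinate signs. Every tree subspace is positively orientable.
\end{proposition}

\begin{corollary}
Let $f_1,\dots,f_k$ be linearly independent continuous real functions on $[a,b]$ with $\det(f_j(z_i))\geq0$ whenever $z_1<\dots<z_k$. For every Borel probability measure $\nu$ on $[a,b]$ there are points $z_1,\dots,z_k$ such that
\[
\int f^2\,d\nu\leq\sum_{i=1}^k f(z_i)^2\quad\text{for all }f\in\Span(f_1,\dots,f_k).
\]
\end{corollary}

Indeed, by Carath\'eodory's theorem we may assume that $\nu$ has finite support. Add finitely many points of small weight to obtain full rank and $n>k$, apply \eqref{ineq}, and let the added weights tend to zero.

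What is new in Proposition \ref{main} is the upper bound and the necessity of the equality condition on the whole class. Sufficiency and tightness were proved in \cite{N25}. We do not settle the hypothesis for matrices that are not positively orientable.

The main tool is a determinant inequality, Lemma \ref{det} below. Its special case for coordinate subspaces is the known fact that sorting increases products of nonnegative maximal minors \cite{Sk,FP}. We also borrow sorted families from \cite{St,LP}, the removal of a ``bridge'' from \cite{Po,Lam}, and systematic sampling from \cite{Ma}.

\section{Proof}

Write $[n]=\{1,\dots,n\}$. Let $V$ be a real $n\times k$ matrix of rank $k$ with rows $v_i$ and column space $L$. Put $\Delta_S=|\det V_S|$, with empty determinants equal to $1$. A $k$-set $S$ is a \emph{basis} if $\Delta_S>0$. Let $r(F)$ be the rank of the rows in $F\subset[n]$. We write $B+i$ and $B-i$ for adding and removing an element.

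Call $V$ and $L$ \emph{admissible} if the maximal minors can be made nonnegative by row sign changes alone. Admissibility is preserved by cyclic shifts and nonzero scalings of the rows, by inserting a copy of a row next to it, and by passing to $L^\perp$, whose bases are the complements of those of $L$. Given $F\subset[n]$, an orthogonal change of columns brings the rows in $F$ to the form $(V_1\ 0)$ and the others to the form $(*\ V_2)$, where $V_1$ has $r(F)$ columns. Then $V_1$ and $V_2$ are admissible too. In all these cases the nonzero new minors are old ones, up to a common factor and factors attached to individual rows.

We use one result on total positivity, Oh's theorem \cite{Oh}, in the form given in \cite[Section 5]{ARW}:
\begin{equation}\label{oh}
\parbox{0.82\textwidth}{\emph{if $V$ is admissible and a $k$-set $Q$ is not a basis, then $|Q\cap F|>r(F)$ for some cyclic interval $F\subset[n]$.}}
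\end{equation}

A family $S_1,\dots,S_m$ of $k$-sets, with repetitions allowed, is \emph{sorted} if for each interval $F$ the numbers $|S_a\cap F|$ differ by at most one. This property is preserved by cyclic shifts and by taking complements.

Let $\m=(m_1,\dots,m_n)$ be integers with $0\leq m_i\leq m$ and $\sum m_i=mk$. Write down $m_1$ copies of $1$, then $m_2$ copies of $2$, and so on, and deal this list cyclically into $m$ sets. The result is sorted. Up to order, it is the only sorted family in which each $i$ occurs $m_i$ times. Indeed, in a sorted family the functions $i\mapsto|S_a\cap[i]|$ are totally ordered and differ by at most one, so their sum determines them. For this family put
\[
\Pi(V,\m)=\Delta_{S_1}\cdots\Delta_{S_m}.
\]

Now let $W=(W_1,\dots,W_n)$ be subspaces of $\C^m$ of dimensions $m_i$. Form the $mk\times mk$ matrix with rows $v_i\otimes u$, where $i\in[n]$ and $u$ runs over an orthonormal basis of $W_i$. Denote the modulus of its determinant by $D(V,W)$. If $S_1,\dots,S_m$ is any family of $k$-sets and $W_i$ is spanned by the coordinate vectors $e_a$ with $i\in S_a$, then $D(V,W)=\Delta_{S_1}\cdots\Delta_{S_m}$.

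Let $F$ be a cyclic interval. If $\sum_{i\in F}m_i>m\,r(F)$, then $D(V,W)=0$. If $\sum_{i\in F}m_i=m\,r(F)$, then every set of the sorted family meets $F$ in $r(F)$ elements, and block triangularity gives
\begin{equation}\label{split}
\begin{split}
D(V,W)&=D(V_1,W|_F)\,D(V_2,W|_{F^c}),\\
\Pi(V,\m)&=\Pi(V_1,\m|_F)\,\Pi(V_2,\m|_{F^c}).
\end{split}
\end{equation}

Call indices $i,j$ \emph{aligned} if $W_i\perp W_j$ or $W_i^\perp\perp W_j^\perp$. Equivalently, one of $W_i$ and $W_j^\perp$ contains the other. The proof rests on two lemmas.

\begin{lemma}\label{det}
Let $V$ be admissible.

\emph{(a)} $D(V,W)\leq\Pi(V,\m)$.

\emph{(b)} If $n\geq3$, $0<m_i<m$ for all $i$, and $D(V,W)=\Pi(V,\m)>0$, then $i$ and $i+1$ are aligned for some $i\leq n-2$.
\end{lemma}

\textbf{Proof.} We use induction on $n$ and, for fixed $n$, on the number of bases. We may assume that the minors are nonnegative and $D(V,W)>0$. The case $n=1$ is trivial.

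If $v_i=0$, or if $i$ lies in every basis, then (a) follows from \eqref{split} with $F=\{i\}$ or $F=[n]-i$, respectively. Neither case is possible under the assumptions of (b). Exclude these cases from now on. If $n=2$, then $k=1$, and (a) is Hadamard's inequality, with equality only for $W_1=W_2^\perp$. So let $n\geq3$.

\emph{Removing a bridge.} Reading indices cyclically, let $\varphi(i)$ be the least $w>i$ with $v_i\in\Span(v_{i+1},\dots,v_w)$. Then $i<\varphi(i)<i+n$. If $\varphi(1)>\dots>\varphi(n-1)$, then $n\geq\varphi(1)\geq2n-2$, which is false. Hence we can fix $i\leq n-2$ and $j=i+1$ with $\varphi(i)\leq\varphi(j)$.

We claim that if $B+i$ is a basis and $i,j\notin B$, then $B+j$ is a basis. Otherwise \eqref{oh} gives a cyclic interval $F$ with
\[
|(B+j)\cap F|>r(F)\geq|(B+i)\cap F|.
\]
So $F$ contains $j$ but not $i$, say $F=[j,w]$, and the rows in $B\cap F$ span all the rows in $F$. Therefore $\varphi(i)\leq\varphi(j)\leq w$. Thus $v_i$ lies in the span of the rows in $B\cap F$, a contradiction.

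Such sets $B$ exist, since $v_i\neq0$ and $j$ is not in every basis. Let $\beta>0$ be the minimum of $\Delta_{B+j}/\Delta_{B+i}$ over them. Obtain $V'$ by replacing $v_j$ with $v_j'=v_j-\beta v_i$. Its minors $\Delta'$ are nonnegative, and it has fewer bases than $V$.

Put $d=\min(m_j,m-m_i)$. In the dealing, the first $d$ copies of $j$ go to sets $Q_1,\dots,Q_d$ not containing $i$, and any further copies go to sets containing $i$. For $0\leq h\leq d$, let $\m^h$ result from changing the first $h$ copies of $j$ into $i$. With $b_l=\Delta'_{Q_l}$ and $c_l=\Delta'_{Q_l-j+i}$ we have
\[
\Pi(V,\m)=C\prod_{l=1}^d(b_l+\beta c_l),\qquad
\Pi(V',\m^h)=C\,c_1\cdots c_h\,b_{h+1}\cdots b_d,
\]
where $C$ is the product of the other $m-d$ minors.

\emph{Part (a).} Let $N$ be the span of the rows $v_l\otimes u$ with $l\neq j$, and let $\omega>0$ be their volume. Let $K_0,K_1\colon W_j\to N^\perp$ send $u$ to the orthogonal projections of $v_j'\otimes u$ and $v_i\otimes u$. By the generalized Schur decomposition, there are orthonormal bases $(u_l)$ of $W_j$ and of $N^\perp$ in which both maps are upper triangular. Denote their diagonal entries by $\alpha_l$ and $\gamma_l$. Then
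\[
D(V,W)=\omega\prod_{l=1}^{m_j}|\alpha_l+\beta\gamma_l|.
\]

For $H\subset[m_j]$, replace the rows $v_j\otimes u_l$ by $v_i\otimes u_l$ for $l\in H$ and by $v_j'\otimes u_l$ for $l\notin H$. By triangularity, the modulus of the new determinant is
\[
D_H=\omega\prod_{l\in H}|\gamma_l|\prod_{l\notin H}|\alpha_l|.
\]
Put $h=|H|$ and $U=\Span(u_l:l\in H)$. If $D_H>0$, then $U\cap W_i=0$, so $h\leq d$. In that case define $W'$ by $W_i'=W_i+U$ and $W_j'=W_j\cap U^\perp$, leaving the other subspaces unchanged. Hadamard's inequality and the inductive hypothesis give
\begin{equation}\label{mixed}
D_H\leq D(V',W')\leq\Pi(V',\m^h),
\end{equation}
and the first inequality is strict unless $U\perp W_i$.

Multiplying by $\rho^h$ and maximizing over $H$, we get for all $\rho>0$
\begin{equation}\label{trop}
\omega\prod_{l=1}^{m_j}\max(|\alpha_l|,\rho|\gamma_l|)\leq C\prod_{l=1}^d\max(b_l,\rho c_l).
\end{equation}
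For $b,c\geq0$ not both zero, direct integration shows that
\[
\int_0^\infty\log\max(b,\rho c)\,\frac{\beta\,d\rho}{(\beta+\rho)^2}=\log(b+\beta c).
\]
Integrating the logarithm of \eqref{trop} against this probability measure, we obtain
\[
D(V,W)\leq\omega\prod_l(|\alpha_l|+\beta|\gamma_l|)\leq C\prod_l(b_l+\beta c_l)=\Pi(V,\m).
\]

\emph{Part (b).} Now equality holds in \eqref{trop} for every $\rho$, by continuity. Take $H=\{l:\alpha_l=0\}$. For small $\rho$ the left side is $D_H\rho^h$ with $D_H>0$, so exactly $h$ of the $b_l$ vanish. Since $\Pi(V',\m^h)>0$ by \eqref{mixed}, these are $b_1,\dots,b_h$. The right side is then $\Pi(V',\m^h)\rho^h$ for small $\rho$. Consequently
\[
D(V',W')=\Pi(V',\m^h)>0,\qquad U\perp W_i.
\]
If $h=0$, then $W'=W$ and the inductive hypothesis applies. If $W_j'=0$, then $W_j=U\perp W_i$. If $W_i'=\C^m$, then $W_i^\perp=U\subset W_j$. So we may assume that $h\geq1$ and that all $W_l'$ are nonzero proper subspaces.

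The set $Q_h$ is not a basis of $V'$, while $Q_h-j+i$ is. Let $r'$ be the rank function of $V'$. By \eqref{oh} there is a cyclic interval $F$ containing $j$ but not $i$ with $|Q_h\cap F|=r'(F)+1$. The other $m-1$ sets in the sorted family of $\m^h$ are bases of $V'$, and together with $Q_h$ they form the sorted family of $\m^{h-1}$. Hence each of them meets $F$ in exactly $r'(F)$ elements, as does $Q_h-j+i$. Thus \eqref{split} applies to $V',W'$, and by (a) equality holds for both factors.

Let $G$ be the one of $F,F^c$ that does not contain $n$. It is an interval in $[n-1]$ containing exactly one index $g\in\{i,j\}$, which is an endpoint of $G$. Since $\sum_{l\in G}\dim W_l'$ is divisible by $m$, we have $|G|\geq2$.

If $G=\{g,l\}$, the case $n=2$ gives $W_l^\perp=W_g'$. This subspace contains $W_g$ or is contained in it, so $g$ and $l$ are aligned. If $|G|\geq3$, shift $G$ cyclically so that $g$ comes last. By induction, two consecutive indices of $G-g$ are aligned, and their subspaces are the same in $W$ and $W'$. \qed

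\medskip

For the second lemma, let $V$ be admissible and let $S_1,\dots,S_m$ be a sorted family of bases. Let $X$ be a real $n\times m$ matrix with columns in $L$ and rows $x_i$. Denote by $E_i$ the orthogonal projection onto the coordinates $a$ with $i\in S_a$, and put
\[
\tau_i=|E_ix_i|^2/|x_i|^2,
\]
with $\tau_i=0$ if $x_i=0$.

\begin{lemma}\label{sch}
\emph{(a)} Let $G\subset[n]$ satisfy $|S_a\cap G|=r(G)$ for all $a$, and let $x_i\neq0$ for some $i\in G$. Then $\sum_{i\in G}\tau_i\geq1$.

\emph{(b)} If $n\geq3$, $0<\tau_i<1$ for all $i$, and $\sum_{i=1}^n\tau_i=1$, then two coordinates are nonzero and proportional as functions on $L$, or as functions on $L^\perp$.
\end{lemma}

\textbf{Proof.} (a) We may assume that $\tau_i<1$ on $G$. For $i\in G$ with $\tau_i>0$, define the orthonormal vectors
\[
\hat x_i=\frac{x_i}{|x_i|},\qquad \hat y_i=\frac{E_i\hat x_i-\tau_i\hat x_i}{\sqrt{\tau_i(1-\tau_i)}},
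\]
and for $\lambda\in\C$ put
\[
u_i(\lambda)=\sqrt{1-\tau_i}\,\hat y_i+\lambda\sqrt{\tau_i}\,\hat x_i.
\]
Then $u_i(1)=E_ix_i/|E_ix_i|$. Complete this vector to a real orthonormal basis of the range of $E_i$. The added vectors are orthogonal to $\hat x_i$ and $\hat y_i$. Keep them fixed and replace $u_i(1)$ by $u_i(\lambda)$. This gives an orthogonal basis of a subspace $W_i(\lambda)\subset\C^m$. For all other $i$, let $W_i(\lambda)$ be the range of $E_i$, with its coordinate basis.

Let $\Phi(\lambda)$ be the determinant with rows $v_i\otimes u$, where $u$ runs over these bases. It is a polynomial, and $|\Phi(1)|=\Pi(V,\m)>0$.

Write $X=V\Xi$. The linear functional $v\otimes u\mapsto v\,\Xi\,u^T$ takes $v_i\otimes u$ to $x_iu^T$. At $\lambda=0$ it vanishes on all the $m\,r(G)$ rows with $i\in G$. It does not vanish on the $m\,r(G)$-dimensional space $\Span(v_i:i\in G)\otimes\C^m$ containing them. So these rows are dependent, and $\Phi(0)=0$.

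Thus $\Psi(\lambda)=\Phi(\lambda)/(\lambda\Phi(1))$ is a polynomial with $\Psi(1)=1$. Lemma \ref{det}(a) gives
\begin{equation}\label{growth}
M(R):=\max_{|\lambda|=R}|\Psi(\lambda)|\leq\frac1R\prod_{i\in G}\bigl(1+\tau_i(R^2-1)\bigr)^{1/2}.
\end{equation}
Both sides equal $1$ at $R=1$, and $M$ is nondecreasing by the maximum principle. Hence the derivative of the right side at $R=1$ is nonnegative. This derivative is $\sum_{i\in G}\tau_i-1$.

(b) Take $G=[n]$, and choose the row signs so that the minors are nonnegative. By the three-circles theorem, $\log M$ is a convex nondecreasing function of $\log R$. By \eqref{growth} its right derivative at $R=1$ is zero. Hence $M(R)=1$ for $R\leq1$, so $|\Psi(0)|=1$ and $\Psi$ is constant. Therefore
\[
D(V,W(\lambda))=\Pi(V,\m)\quad\text{whenever }|\lambda|=1.
\]
Also $0<m_l<m$, because $0<\tau_l<1$. By Lemma \ref{det}(b), some fixed indices $i$ and $j=i+1$ are aligned in the same way for infinitely many $\lambda$ on the unit circle.

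By (a), $X$ is a local minimizer of $\sum\tau_l$ among matrices with columns in $L$. Differentiating, we get
\begin{equation}\label{stat}
\sum_{l=1}^n v_l^Ty_l=0,\qquad\text{where }y_l=\frac{E_lx_l-\tau_lx_l}{|x_l|^2}\neq0.
\end{equation}

\textbf{Case A.} $W_i(\lambda)\perp W_j(\lambda)$ for infinitely many $\lambda$ on the unit circle.

The inner products of $u_j(\lambda)$ with the basis vectors of $W_i(\lambda)$ are Laurent polynomials on the circle, so they vanish identically. Their coefficients of $\lambda$ show that $x_j\perp W_i(0)$. Write $x_j=\kappa x_i+z$ with $z\perp x_i$. Then $z$ is orthogonal to both $W_i(0)$ and $x_i$, so $E_iz=0$.

For a small $\varepsilon>0$, replace $v_i$ by $v_i+\varepsilon v_j$. The minors do not decrease, so the new matrix is admissible and the $S_a$ remain bases. The row $x_i$ becomes $(1+\varepsilon\kappa)x_i+\varepsilon z$, and the other rows of $X$ do not change. If $z\neq0$, this strictly decreases $\tau_i$, contrary to (a).

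Hence $z=0$ and all $\tau_l$ are unchanged. So \eqref{stat} also holds for the new matrix, with $y_i$ divided by $1+\varepsilon\kappa$. Subtracting the two identities gives $(v_i+\varepsilon v_j)/(1+\varepsilon\kappa)=v_i$, that is, $v_j=\kappa v_i$. Both rows are nonzero, since $x_i,x_j\neq0$.

\textbf{Case B.} $W_i(\lambda)^\perp\perp W_j(\lambda)^\perp$ for infinitely many $\lambda$ on the unit circle.

By \eqref{stat}, the matrix with rows $y_l$ has its columns in $L^\perp$. Apply the construction to this matrix and to the sorted family $S_1^c,\dots,S_m^c$ of bases of $L^\perp$. The projections are now $I-E_l$, and $|(I-E_l)\hat y_l|^2=\tau_l$, so the numbers $\tau_l$ stay the same. The pair $(\hat x_l,\hat y_l)$ becomes $(\hat y_l,-\hat x_l)$, and the new subspaces are $W_l(\bar\lambda)^\perp$. Thus Case A applies to $L^\perp$. \qed

\medskip

We turn to Proposition \ref{weighted}. After a permutation we may assume that $L$ is admissible. For a $k$-set $S$ put
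\[
q_S(x)=\sum_{i\in S}x_i^2-\sum_{i=1}^nt_ix_i^2,\qquad
\ell_S=\min\{q_S(x):x\in L,\ |x|=1\}.
\]
If $S$ is not a basis, then $\ell_S<0$. We must prove that $\max_S\ell_S\geq0$ and determine when this maximum is zero.

\textbf{The inequality.} Suppose that $\ell_S\leq0$ for all $S$. For each basis $S$ choose a unit vector $x^S\in L$ with $q_S(x^S)=\ell_S$.

Let $\mathcal P$ be the convex hull of the indicator vectors $\mathbf 1_S$ of the bases. For $p\in\mathcal P$, put $P_i=p_1+\dots+p_i$ and $P_0=0$. Let $\mu_p$ be the distribution of the random $k$-set
\[
\{\,i:[P_{i-1},P_i)\cap(\theta+\mathbb Z)\neq\emptyset\,\},
\]
where $\theta$ is uniform on $[0,1)$. It depends continuously on $p$, its support is sorted, and $\sum_S\mu_p(S)\mathbf 1_S=p$.

Its support consists of bases. Indeed, if $p$ is the average of the indicators of $m$ bases, then $\mu_p$ gives mass $1/m$ to each member of the sorted family of $\m=mp$. Lemma \ref{det}(a), applied to coordinate subspaces, gives $\Pi(V,\m)>0$. Such points $p$ are dense in $\mathcal P$, and continuity gives the general case.

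Define a continuous map $\eta\colon\mathcal P\to\R^n$ by
\[
\eta_i(p)=\sum_S\mu_p(S)\,(\mathbf 1_S(i)-t_i)\,(x_i^S)^2.
\]
It satisfies
\begin{equation}\label{sum}
\sum_i\eta_i(p)=\sum_S\mu_p(S)\,\ell_S\leq0.
\end{equation}
By Brouwer's theorem, the map sending $p$ to the point of $\mathcal P$ nearest to $p-\eta(p)$ has a fixed point. Fix such a $p$ and write $\eta=\eta(p)$. Then $p$ minimizes $\langle\eta,\cdot\rangle$ on $\mathcal P$. Hence so do the indicators of the sets $S_1,\dots,S_m$ in the support of $\mu_p$.

Put $G=\{i:\eta_i\leq0\}$. Then $|S_a\cap G|=r(G)$ for every $a$. Otherwise an element of $S_a\setminus G$ could be exchanged for an element of $G$, giving a basis of smaller $\eta$-weight.

Let $X$ have columns $\sqrt{\mu_p(S_a)}\,x^{S_a}$ and rows $x_i$. Then
\[
\eta_i=|E_ix_i|^2-t_i|x_i|^2,
\]
so $\tau_i\leq t_i$ on $G$. If $x_i=0$ for all $i\in G$, then $\eta$ vanishes on $G$, and $G\neq[n]$ because $X\neq0$. This contradicts \eqref{sum}. Therefore Lemma \ref{sch}(a) applies and gives
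\[
1\leq\sum_{i\in G}\tau_i\leq\sum_{i\in G}t_i\leq1.
\]
It follows that $G=[n]$, that $\tau_i=t_i$ for all $i$, and that $\eta=0$. By \eqref{sum}, $\ell_{S_a}=0$ for every $a$. This proves \eqref{ineq}. It also shows that if $\max_S\ell_S=0$ and $n\geq3$, then Lemma \ref{sch}(b) applies.

\textbf{The equality case.} We first describe two operations on subspaces. Put $s_i=\sqrt{t_i(1-t_i)}$, and define the \emph{dual} of $L$ by
\[
L^*=\{(y_i/s_i)_i:y\in L^\perp\}.
\]
It is admissible, and $L^{**}=L$. For a basis $S$ write $L=\{x:x_{S^c}=Zx_S\}$, and let $T_S$ and $T_{S^c}$ be the diagonal matrices of weights. The sign of $\ell_S$ is the sign of
\[
1-\|T_{S^c}^{1/2}Z(I-T_S)^{-1/2}\|_2.
\]
Since $L^\perp=\{y:y_S=-Z^Ty_{S^c}\}$, the same computation for $L^*$ and $S^c$ produces the transposed matrix, up to sign. Hence
\begin{equation}\label{dual}
\operatorname{sign}\ell_S(L)=\operatorname{sign}\ell_{S^c}(L^*).
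\end{equation}

Next, let $L'\subset\R^{n-1}$ have a coordinate $z$ of weight $t_i+t_j$. A \emph{splitting} replaces it by two coordinates $x_i,x_j$ of weights $t_i,t_j$. A black splitting imposes $x_i=x_j=z$. A white splitting imposes
\[
s_ix_i+s_jx_j+\sqrt{(t_i+t_j)(1-t_i-t_j)}\,z=0
\]
and raises the dimension by one. On trees, a splitting replaces a leaf by a vertex of that color with two new leaves. So the tree subspaces are exactly those obtained by splittings from the line $\{x_1=x_2\}\subset\R^2$. A sign change made before a splitting can be made after it instead.

If $L$ is a black splitting of $L'$, then $L^\perp$ consists of the vectors $y$ that fall into $(L')^\perp$ when $y_i,y_j$ are replaced by their sum. Thus, up to signs, $L^*$ is the white splitting of $(L')^*$. The initial line is self-dual up to signs. By induction, duality preserves tree subspaces up to signs and exchanges the colors.

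Now suppose that $\max_S\ell_S=0$. We show by induction on $n$ that $L$ is a tree subspace up to signs. For $n=2$ the assumption reads $\max(v_1^2,v_2^2)=t_1v_1^2+t_2v_2^2$, so $|v_1|=|v_2|$.

Let $n\geq3$. By Lemma \ref{sch}(b) and \eqref{dual}, after replacing $L$ by $L^*$ if necessary, we have $v_j=\kappa v_i$ for some $i\neq j$. Exchanging $i$ and $j$ if needed, assume $|\kappa|\leq1$. Deleting coordinate $j$ gives an admissible $k$-dimensional subspace $L'$. Put $t_i'=t_i+\kappa^2t_j$, and $t_l'=t_l$ for $l\neq i,j$. For $j\notin S$ and $x\in L$,
\[
q_S(x)=\sum_{l\in S}x_l^2-\sum_{l\neq j}t_l'x_l^2.
\]
All $t_l'$ are less than $1$. Hence $k<n-1$, since otherwise $\ell_{[n]-j}>0$. If $|\kappa|<1$, then $\sum t_l'<1$, and \eqref{ineq} for $L'$ with the normalized weights gives a set with $\ell_S>0$. This is impossible, so $|\kappa|=1$.

Thus $L$ is a black splitting of $L'$ up to signs. The displayed formula shows that $L'$, with weights $t'$, also has $\max_S\ell_S=0$. By induction $L'$ is a tree subspace up to signs, and hence so is $L$.

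Conversely, the line $\{x_1=x_2\}$ is positively orientable and has $\ell_S=0$ for every basis. A black splitting preserves both properties, because a basis contains at most one of the two equal coordinates and the forms $q_S$ do not change. Duality preserves them by \eqref{dual}, and so white splittings do as well. Hence every tree subspace is positively orientable and has $\ell_S=0$ for all its bases. This completes the proof of Proposition \ref{weighted}.

Finally, for $t_i=1/n$ and $L$ the column space of $A$, we have $\ell_S=\sigma_{\min}^2(A_S)-1/n$. Any tree with $k-1$ white and $n-k-1$ black vertices gives a case of equality. Proposition \ref{main} follows. \qed

\end{document}
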